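# NysReg-Gradient: A Short Deterministic Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the linear convergence theorem for the regularized Nyström-gradient method. The original argument combines a Gaussian norm estimate, eigenvalue bounds for an inverse matrix, a descent inequality and the Polyak–Łojasiewicz inequality. We replace all four by one sum-of-squares identity, evaluated at two points. The only other tool is Taylor's formula. For the step size used in the original proof, we obtain the original contraction factor, and indeed a smaller one, for every sketch and hence with probability one. For backtracking from a fixed trial step, we obtain the original factor under an explicit form of the assumption that the sketch is thin. An example shows that the statement is false without some such qualification. The identity also yields global convergence and, in expectation, a rate independent of the iteration.

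## 1 Introduction

Low-rank Hessian approximations make second-order information affordable in high dimensions. Consider the problem

$$\min_{w\in\mathbb R^d} f(w), \tag{1}$$

where $f$ is smooth and strongly convex. The NysReg-gradient method (Anonymous, n.d.), cited below as [NR], solves (1) using a Nyström approximation of the Hessian built from $m$ columns and shifted by $\rho_tI$. Its main guarantee, [NR, Theorem 3], asserts that with probability at least $1-2e^{-m}$,

$$f(w_{t+1})-f(w_*)\le \xi_t\,\big(f(w_t)-f(w_*)\big),\qquad 
\xi_t=1-4\beta(1-\beta)\frac{m\lambda^2\rho_t}{L(\mathcal C dL^2+m\lambda\rho_t)}\in(0,1). \tag{2}$$

Here $w_*$ is the minimizer, $\lambda$ and $L$ are the strong convexity and smoothness constants, and $\beta$ is the Armijo parameter. The absolute constant $\mathcal C$ is recalled in Section 2. Our aim is to prove (2) with as little machinery as possible.

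### 1.1 Background and contributions

The proof in [NR] bounds the norm of a Gaussian sketch (Lemma 1 there), deduces eigenvalue bounds for the inverse of the shifted approximation (Lemma 2), and proves a descent inequality (Lemma 4). It then takes the step size to be $2(1-\beta)\rho_t/L$ and applies the Polyak–Łojasiewicz (PL) inequality (Polyak, 1963). Singh et al. (2021) also used eigenvalue bounds and the PL inequality, for stochastic Nyström methods with a fixed shift.

The shortest earlier route we know combines two sources. Frangella et al. (2023, Lemma 2.1) record that a Nyström approximation $N$ of $H$ satisfies $N\preceq H$, because $N=H^{1/2}\Pi H^{1/2}$ for an orthogonal projector $\Pi$. This bound can be inserted into the classical analysis of Newton-type methods (Boyd & Vandenberghe, 2004, Chapter 9; Roosta-Khorasani & Mahoney, 2016). That route needs no probability. It still needs the factorization, the spectral bound for the inverse, the descent inequality and the PL inequality. Recently, Sagawa et al. (2026) analyzed a different Nyström scheme through a Loewner bound and the PL inequality.

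Our proof uses one identity in place of these four steps, and it borrows three ideas. The auxiliary vector in Lemma 1 is the Hessian-orthogonal projection that underlies the factorization above and the subspace Newton method of Gower et al. (2019). Testing a quadratic model on the segment toward the minimizer is a standard device (Nesterov, 2013; Karimireddy et al., 2018). The line search calculation is the usual one for the rule of Armijo (1966), and it also appears in [NR].

**Contributions:**

- We prove a contraction estimate for every sketch and every Armijo step (Theorem 1), without concentration, matrix square roots or eigenvalue estimates for the approximation.
- We deduce (2) with its exact constant (Theorem 2), both for the step size analyzed in [NR] and for backtracking with a sufficiently thin sketch.
- We show that (2) is false for unrestricted backtracking from a fixed trial step (Example 1).
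- We derive an iteration-independent rate in expectation, global convergence and a complexity bound (Theorems 3 and 4). These are not needed for (2).

## 2 Nyström approximation and its properties

This section fixes notation and records the one algebraic fact we need.

**Definition 1** (Nyström approximation). Let $H\in\mathbb R^{d\times d}$ be positive definite, let $S\in\mathbb R^{d\times m}$ with $m\le d$, and put $M=S^\top HS$. For $k\le\operatorname{rank}M$, let the diagonal matrix $\Sigma_k$ hold the $k$ largest eigenvalues of $M$, and let $U_k$ hold corresponding orthonormal eigenvectors. The rank-$k$ Nyström approximation of $H$ is

$$N=HSM_k^\dagger S^\top H,\qquad M_k^\dagger=U_k\Sigma_k^{-1}U_k^\top .$$

Clearly $N\succeq0$. Since $U_k^\top MU_k=\Sigma_k$, we have

$$M_k^\dagger MM_k^\dagger=M_k^\dagger. \tag{3}$$

**Remark 1.** The definition covers column sampling, used in the algorithm of [NR], and sketches with independent $\mathrm N(0,1/m)$ entries, used in its analysis. For the latter, $\mathcal C$ is an absolute constant such that $\|S^\top S\|\le\mathcal Cd/m$ with probability at least $1-2e^{-m}$. Necessarily $\mathcal C\ge1$, because for $m=1$ the law of large numbers gives $S^\top S/d\to1$. We use nothing else about $\mathcal C$.

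## 3 Algorithmic framework

We now recall the method, with the sign chosen so that $p_t$ is a descent direction. Write $g_t=\nabla f(w_t)$ and $H_t=\nabla^2f(w_t)$. We call $\eta>0$ an *Armijo step* if

$$f(w_t+\eta p_t)\le f(w_t)+\beta\eta\,g_t^\top p_t. \tag{4}$$

**Algorithm 1** (NysReg-gradient). Given $w_0$, parameters $c_1,\gamma,\alpha>0$ and $\beta,\tau\in(0,1)$, repeat while $g_t\ne0$:

1. Choose a sketch $S_t$ and form the Nyström approximation $N_t$ of $H_t$.
2. Set $\rho_t=c_1\|g_t\|^\gamma$ and solve $(N_t+\rho_tI)p_t=-g_t$.
3. Let $\eta_t$ be the first Armijo step among $\alpha,\tau\alpha,\tau^2\alpha,\dots$
4. Set $w_{t+1}=w_t+\eta_tp_t$.

If $g_t=0$, then $w_t=w_*$ and we keep the sequence constant. We also consider other choices of Armijo step in line 3. The proof in [NR] uses

$$\bar\eta_t=\frac{2(1-\beta)\rho_t}{L}.$$

## 4 Convergence analysis

In this section we prove (2) and then draw further consequences. The following assumption restates Assumptions 1 and 4 of [NR], where $L$ is written $L_g$.

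**Assumption 1.** The function $f$ is twice continuously differentiable, and $\lambda I\preceq\nabla^2f(w)\preceq LI$ for all $w$, with $\lambda>0$.

Put $\Delta_t=f(w_t)-f(w_*)$. Taylor's formula gives, for all $v$,

$$g_t^\top v+\frac\lambda2\|v\|^2\ \le\ f(w_t+v)-f(w_t)\ \le\ g_t^\top v+\frac L2\|v\|^2. \tag{5}$$

### 4.1 Linear convergence

Fix an iteration with $g_t\neq0$, and drop the index $t$ where convenient. Write

$$\|v\|_H^2=v^\top Hv,\qquad u=-g^\top p,\qquad q=SM_k^\dagger S^\top Hp.$$

**Lemma 1.** *For every sketch and every $v\in\mathbb R^d$,*

$$u+2g^\top v+\|v\|_H^2+\rho\|v\|^2=\|v-q\|_H^2+\rho\|v-p\|^2. \tag{6}$$

*Proof.* We have $Hq=Np$, and (3) gives $\|q\|_H^2=p^\top Np$. Hence $-g=Hq+\rho p$ and $u=\|q\|_H^2+\rho\|p\|^2$. Expanding the two squares gives (6). □

**Theorem 1.** *Under Assumption 1, the following hold for every sketch.*

*(i) Every $\eta\in(0,\bar\eta_t]$ is an Armijo step.*

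*(ii) Every Armijo step $\eta_t$ gives*

$$\Delta_{t+1}\le\Big(1-\frac{2\beta\lambda\eta_t}{L+\rho_t}\Big)\Delta_t. \tag{7}$$

*Proof.* (i) At $v=0$, identity (6) gives $u\ge\rho\|p\|^2$. So by (5),

$$f(w+\eta p)\le f(w)-\eta\Big(1-\frac{L\eta}{2\rho}\Big)u, \tag{8}$$

and the bracket is at least $\beta$ when $\eta\le\bar\eta_t$.

(ii) Let $e=w_*-w$ and $\mu=\lambda/(L+\rho)$. At $v=\mu e$, identity (6), the bound $\|e\|_H^2\le L\|e\|^2$ and (5) give

$$u\ \ge\ -2\mu\Big(g^\top e+\frac\lambda2\|e\|^2\Big)\ \ge\ 2\mu\Delta_t .$$

By (4), $\Delta_{t+1}\le\Delta_t-\beta\eta_tu\le(1-2\beta\mu\eta_t)\Delta_t$. □

It remains to compare the constants in (7) and (2). For backtracking this takes two observations. By (i), every rejected trial step exceeds $\bar\eta_t$, so line 3 ends with

$$\eta_t\ge\min\{\alpha,\tau\bar\eta_t\}. \tag{9}$$

Also, $v=-g_t/L$ in (5) gives $\|g_t\|^2\le2L\Delta_t\le 2L\Delta_0$. Therefore

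$$\rho_t\le\bar\rho:=c_1(2L\Delta_0)^{\gamma/2}.$$

Assumption 3 of [NR] is $m=o(d)$. We use the following explicit form, which $m=o(d)$ implies for large $d$ whenever $\alpha,\tau$ are fixed and $\bar\rho/L$ stays bounded.

**Assumption 2.** $\displaystyle \frac dm\ge\Big(1+\frac{\bar\rho}{L}\Big)\max\Big\{\frac1\tau,\frac{2\bar\rho}{\alpha L}\Big\}.$

**Theorem 2** (cf. [NR, Theorem 3]). *Under Assumption 1, statement (2) holds for every sketch, and hence with probability one, in each of the following cases:*

*(a) $\eta_t=\bar\eta_t$, as in the proof in [NR], or $\eta_t$ is any larger Armijo step;*

*(b) $\eta_t$ is found by backtracking as in Algorithm 1, and Assumption 2 holds.*

*Proof.* Put $K=\mathcal CdL^2/(m\lambda)$, so that $K\ge dL/m\ge L$. Then

$$1-\xi_t=4\beta(1-\beta)\cdot\frac\lambda L\cdot\frac{\rho_t}{K+\rho_t}=\frac{2\beta\lambda\bar\eta_t}{K+\rho_t}.$$

The middle expression shows that $0<\xi_t<1$. By (7), it suffices to check that $\bar\eta_t/\eta_t\le(K+\rho_t)/(L+\rho_t)$. This is immediate in case (a). In case (b), inequality (9) and Assumption 2 give

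$$\frac{\bar\eta_t}{\eta_t}\le\max\Big\{\frac1\tau,\frac{2\bar\rho}{\alpha L}\Big\}\le\frac{dL/m}{L+\bar\rho}\le\frac{K+\rho_t}{L+\rho_t}.\qquad\square$$

In case (a), estimate (7) is stronger than (2). It replaces $K$ by $L$, which removes the dependence on $d$ and $m$.

### 4.2 Role of the step size

The proof in [NR] treats the backtracking step as if it were at least $\bar\eta_t$, whereas backtracking guarantees only (9). The next example shows that no proof can close this gap without a further hypothesis.

**Example 1.** Let $f(w)=\frac12\|w\|^2$, $d=m^2$, $w_0=(1,\dots,1)^\top$ and $c_1=\gamma=1$, and fix $\alpha,\beta,\tau$. Then $\lambda=L=1$, $m=o(d)$ and $\rho_0=m$, so

$$\xi_0=1-\frac{4\beta(1-\beta)}{\mathcal C+1}$$

does not depend on $m$. On the other hand, $N_0\succeq0$ gives $u\le\|g_0\|^2/\rho_0=2\Delta_0/m$. By convexity and $\eta_0\le\alpha$,

$$\Delta_1\ge\Delta_0-\eta_0u\ge(1-2\alpha/m)\Delta_0.$$

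For large $m$, Algorithm 1 therefore violates (2) for every sketch.

**Remark 2.** With customary line search parameters, such a failure requires a very large $\rho_t$. Suppose that $\beta\le\tau(1-\beta)$ and $\rho_t\le\alpha L/(2\beta)$. Then backtracking satisfies (2) for all $m\le d$, without Assumption 2.

To see this, note that (9) gives $x:=L\eta_t/(2\rho_t)\ge\beta$. If $x\ge1-\beta$, case (a) applies. Otherwise $x(1-x)\ge\beta(1-\beta)$, so (8) gives a decrease of at least $\beta\bar\eta_tu$, which is all that case (a) uses. For $\alpha=1$, $\tau=1/2$ and $\beta=10^{-4}$, the only condition is $\rho_t\le5000L$.

### 4.3 A rate independent of the iteration

The factor $\xi_t$ tends to $1$ as $g_t\to0$, so (2) alone does not give geometric decay. For random sketches, the vector $q$ supplies a uniform rate. We average a random projector, as in Gower et al. (2019). From here on we also use $\|g_t\|^2\ge2\lambda\Delta_t$, which follows by minimizing both sides of the lower bound in (5).

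**Theorem 3.** *Let Assumption 1 hold and let $m<d$. Suppose that each $S_t$ is drawn independently of the past, and either is Gaussian or selects a uniformly random set of $m$ columns. Then Algorithm 1 satisfies $\mathbb E\Delta_t\le(1-c)^t\Delta_0$, where*

$$c=\min\Big\{\frac{2\alpha\beta\lambda}{L+\bar\rho},\ 4\tau\beta(1-\beta)\Big(1-\frac md\Big)\frac{\lambda^3}{L^3}\Big\}.$$

*Proof.* Condition on $w_t\ne w_*$, which determines $\bar\eta_t$. If $\alpha\le\tau\bar\eta_t$, then (7) and (9) give $\Delta_{t+1}\le(1-c)\Delta_t$. Otherwise (4), (9) and $u\ge\rho\|p\|^2$ give

$$\Delta_t-\Delta_{t+1}\ge\beta\tau\bar\eta_tu\ge\frac{2\tau\beta(1-\beta)}{L}\|\rho p\|^2.$$

Let $P$ be the orthogonal projector onto $(\operatorname{range}S)^\perp$. For both distributions, symmetry gives $\mathbb EP=(1-m/d)I$. Since $Pq=0$ and $-H^{-1}g=q+H^{-1}\rho p$, we have $\|\rho p\|\ge\lambda\|PH^{-1}g\|$. Hence

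$$\mathbb E\|\rho p\|^2\ge\lambda^2\Big(1-\frac md\Big)\|H^{-1}g\|^2\ge\Big(1-\frac md\Big)\frac{2\lambda^3}{L^2}\Delta_t.$$

In both cases $\mathbb E[\Delta_{t+1}\mid w_t]\le(1-c)\Delta_t$, and the claim follows by induction. □

### 4.4 Global convergence and complexity

Theorem 1 also gives the conclusion of [NR, Theorem 4]. In addition, it improves the order $O(\epsilon^{-2})$ stated for $\gamma\le1$ in [NR, Theorem 5].

**Theorem 4.** *Under Assumption 1, Algorithm 1 satisfies $g_t\to0$ for every sequence of sketches. As $\epsilon\to0$, it reaches $\|g_t\|\le\epsilon$ within $O(\epsilon^{-\gamma}\log(1/\epsilon))$ iterations.*

*Proof.* Suppose that $\|g_s\|>\epsilon$ for all $s\le t$. Then $\rho_s\ge c_1\epsilon^\gamma$, so (7) and (9) give

$$\epsilon^2<2L\Delta_t\le2L\Delta_0\exp(-\kappa t),\qquad
\kappa=\frac{2\beta\lambda}{L+\bar\rho}\min\Big\{\alpha,\frac{2\tau(1-\beta)c_1\epsilon^\gamma}{L}\Big\}.$$

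Thus $t<\kappa^{-1}\log(2L\Delta_0/\epsilon^2)$, which is the complexity bound. In particular, $\liminf\|g_t\|=0$. Since $\Delta_t$ is nonincreasing and $2\lambda\Delta_t\le\|g_t\|^2\le2L\Delta_t$, it follows that $g_t\to0$. □

**Remark 3.** Theorems 4 and 5 of [NR] concern the same strongly convex objective but assume no global upper bound on the Hessian. Our proofs also apply when $L$ bounds the Hessian only on the compact convex set $\Gamma=\{w:f(w)\le f(w_0)\}$.

In that case, the upper bound in (5) holds whenever $w_t$ and $w_t+v$ lie in $\Gamma$. By strong convexity, there is $a>0$ with $f(w+ap)=f(w)$. Inequality (8) at $\eta=a$ forces $a\ge2\rho/L$, so $w+\eta p\in\Gamma$ for all $\eta\in(0,\bar\eta_t]$. The same argument with $(p,\rho)$ replaced by $(-g,1)$ gives $w-g/L\in\Gamma$. We used the upper bound in (5) only at these points.

## 5 Summary

The convergence of NysReg-gradient follows from identity (6). At the origin, the identity shows which steps the line search accepts. At a multiple of $w_*-w_t$, it shows how much an accepted step gains. This proves the contraction factor of [NR] for every sketch, both for the step size of the original proof and for backtracking under explicit conditions, which cannot be dropped altogether. Randomness is used only to obtain a rate independent of the iteration.

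## References

Anonymous. NysReg-Gradient: Regularized Nyström-gradient for large-scale unconstrained optimization and its application. Manuscript under double-blind review, n.d. Cited as [NR].

Larry Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16(1):1–3, 1966.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Zachary Frangella, Joel A. Tropp, and Madeleine Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44(2):718–752, 2023.

Robert Gower, Dmitry Kovalev, Felix Lieder, and Peter Richtárik. RSN: Randomized subspace Newton. *Advances in Neural Information Processing Systems*, 32, 2019.

Sai Praneeth Karimireddy, Sebastian U. Stich, and Martin Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

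Yurii Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161, 2013.

Boris T. Polyak. Gradient methods for minimizing functionals. *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 3(4):643–653, 1963.

Farbod Roosta-Khorasani and Michael W. Mahoney. Sub-sampled Newton methods I: Globally convergent algorithms. arXiv:1601.04737, 2016.

Ryo Sagawa, Daisuke Furihata, and Yuto Miyatake. Accelerating SAV-based optimization via randomized low-rank Hessian approximation. arXiv:2606.10562, 2026.

Dinesh Singh, Hardik Tankaria, and Makoto Yamada. Nys-Newton: Nyström-approximated curvature for stochastic optimization. arXiv:2110.08577, 2021.
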